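# The Optimal Auction for Capacitated Bidders with Monotone Virtual Valuations - A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malakhov and Vohra (2004) found the revenue maximizing auction for bidders with a private marginal value and a private capacity. They assume that types are independent draws from a finite grid, that capacities cannot be overstated, and that virtual valuations are monotone in both coordinates. This paper gives a short, self-contained proof under the same assumptions. Payments are written as sums of positive parts, after which one inequality verifies every incentive and participation constraint. The proof yields dominant strategies and does not restrict competing mechanisms to be monotone. Short proofs of their ironing theorem and of their solution to a discrete version of Wilson's example are also given.

JEL Classification: C61, D44, D82

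Keywords: Auctions, Capacity Constraints, Ironing

## 1 Introduction

A bidder with two private parameters can misreport either one, or both at once. Much of the effort in deriving an optimal auction for such bidders goes into sorting these deviations and ruling them out in turn.

The principal new result of Malakhov and Vohra (2004, Section 5), henceforth MV, concerns a case where this can be done. Each bidder has a constant marginal value up to a capacity, which she may understate but not overstate. Types are discrete and independent. MV identify the largest incentive compatible payments for each monotone allocation rule (their Theorem 9). They deduce that, when virtual valuations are monotone, serving bidders in order of positive virtual valuation is optimal among monotone mechanisms. Their proof eliminates several families of constraints and then compares paths in a lattice by induction. The journal version of this result is Malakhov and Vohra (2009).

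Iyengar and Kumar (2008) treat the continuous procurement analogue, and Bhat, Jain, Gujar and Narahari (2015, Section 4) extend it. The latter paper has the shortest earlier argument that I have seen. It characterizes incentive compatibility by an envelope formula and then follows Myerson (1981). Abhishek and Hajek (2010) take a similar route in a discrete model with single-minded buyers.

The proof below keeps Myerson's bound of revenue by virtual surplus and simplifies the treatment of incentives. The payment for $q$ units is written as $\sum_s(q-\mathcal A_{sj})^+$, where $\mathcal A_{sj}$ is the quantity assigned to value $s$ and capacity $j$. Overbidding, underbidding, hiding capacity, combinations of these, and staying out are then all excluded by one line. The formula is the convex conjugate of the bidder's rent, familiar from the taxation principle (Rochet (1985)). The contribution is its use in place of a separate analysis of each kind of deviation.

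Section 2 gives the model. Section 3 proves the main result and compares the proof with earlier ones. Sections 4 and 5, which the main proof does not use, treat MV's Theorem 5 on ironing and their Theorem 10 on Wilson's example. Section 6 concludes.

## 2 Setup and Motivating Example

Write $x^+=\max\{x,0\}$. The model is that of MV.

1. A seller has $Q$ units and faces $n$ risk neutral bidders.
2. A type is a pair $(i,j)\in\{1,\dots,r\}\times\{1,\dots,k\}$. Its payoff from receiving $q$ units and paying $p$ is $i\min\{q,j\}-p$.
3. Types are independent, and $(i,j)$ has probability $f_{ij}>0$.
4. (No inflation.) Type $(i,j)$ can report $(i',j')$ only if $j'\le j$.
5. A mechanism maps reports, possibly at random, to payments and to quantities $q_b\ge0$ with $\sum_b q_b\le Q$.

We may assume that nobody receives more than her reported capacity. Withholding the excess leaves truthful payoffs unchanged and does not help a liar. Every permitted report then gives a bidder a quantity $q$ that she values at $iq$.

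Fix a bidder. Let $\mathcal A_{ij}$ and $P_{ij}$ be her expected quantity and payment when she reports $(i,j)$ and the others are truthful. Represent staying out by the dummy value $0$, with $\mathcal A_{0j}=P_{0j}=0$. Bayesian incentive compatibility and individual rationality together say that

$$P_{ij}-P_{i'j'}\le i(\mathcal A_{ij}-\mathcal A_{i'j'})\qquad\text{for all } i\ge1,\ i'\ge0,\ j'\le j. \tag{IC}$$

An array is *monotone* if it is non-decreasing in each index. The *virtual valuation* of type $(i,j)$ is

$$\varphi_{ij}=i-\frac{1}{f_{ij}}\sum_{s>i}f_{sj}.$$

MV's monotone hazard condition is that $\varphi$ is monotone.¹

¹ MV write $i-(1-F_j(i))/f_{ij}$. The probabilities in this expression must be read as conditional on $j$, as in Devanur, Haghpanah and Psomas (2017), and it then equals $\varphi_{ij}$. With joint probabilities, $r=1$ and three equally likely capacities, it would equal $-1$ and wrongly recommend selling nothing.

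### 2.1 Motivating Example

Suppose that values $0,1,2,3$ receive $0,0,1,2$ units at capacity 2, and $0,1,1,3$ units at capacity 3. Charge $\sum_s(q-\mathcal A_{sj})^+$ for $q$ units. Successive units then cost $2,3$ at capacity 2, and $1,3,3$ at capacity 3.

Each type receives a quantity that she would choose at these prices, and hiding capacity only raises the prices. Inequality (2) below expresses both facts at once.

## 3 Capacitated Bidders

### 3.1 Payments

For any real array $\mathcal A$ with $\mathcal A_{0j}=0$, put

$$P^*_{ij}=\sum_{s=0}^{i-1}(\mathcal A_{ij}-\mathcal A_{sj})=\sum_{s=1}^{i}s(\mathcal A_{sj}-\mathcal A_{s-1,j}). \tag{1}$$

**Theorem 1** *If $P$ satisfies (IC), with $P_{0j}=0$, then $P\le P^*$. If $\mathcal A$ is monotone, then $P^*$ satisfies (IC).*

**Proof.** For the first claim, add the constraints $P_{sj}-P_{s-1,j}\le s(\mathcal A_{sj}-\mathcal A_{s-1,j})$ over $s=1,\dots,i$.

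For the second, take any $i,i'$ and any $j'\le j$. Then

$$P^*_{i'j'}=\sum_{s=0}^{r}(\mathcal A_{i'j'}-\mathcal A_{sj'})^+\ \ge\ \sum_{s=0}^{i-1}(\mathcal A_{i'j'}-\mathcal A_{sj})=P^*_{ij}-i(\mathcal A_{ij}-\mathcal A_{i'j'}). \tag{2}$$

The first equality holds because $\mathcal A_{sj'}$ is non-decreasing in $s$. The inequality uses $x^+\ge0$, $x^+\ge x$ and $\mathcal A_{sj'}\le\mathcal A_{sj}$. ■

This is MV's Theorem 9. To recover their network statement, regard the right side of (IC) as the length of an edge from $(i',j')$ to $(i,j)$. For monotone $\mathcal A$, summing (2) along a path shows that no path from a dummy type to $(i,j)$ is shorter than $P^*_{ij}$. By (1), the path through $(1,1),\dots,(1,j),(2,j),\dots,(i,j)$ has exactly this length.

### 3.2 The Optimal Auction

The *greedy auction* ranks bidders by the virtual valuations of their reports, highest first, and breaks ties by a fixed order of their names. Those with positive virtual valuation are filled to capacity in turn while supply lasts. So, given her rivals' reports, a bidder who reports $(i,j)$ receives

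$$a_{ij}=\begin{cases}\min\{j,(Q-D_{ij})^+\}&\text{if }\varphi_{ij}>0,\\[2pt]0&\text{otherwise,}\end{cases}$$

where $D_{ij}$ is the total reported capacity of the rivals ranked ahead of her. She pays $\sum_{s=0}^{i-1}(a_{ij}-a_{sj})$, where $a_{0j}=0$.

**Theorem 2** *In the model of Section 2, suppose that $\varphi$ is monotone. In the greedy auction, truth telling is a dominant strategy and never gives a negative payoff. No Bayesian incentive compatible and individually rational mechanism, monotone or not, has higher expected revenue.*

**Proof.** Fix the rivals' reports. Raising $i$ or $j$ cannot lower $\varphi_{ij}$, so it cannot raise $D_{ij}$. Hence $a$ is monotone, and Theorem 1 applied to $a$ gives the first assertion.

For any array $\mathcal A$, the coefficient of $\mathcal A_{ij}$ in $\sum f_{ij}P^*_{ij}$ is $if_{ij}-\sum_{s>i}f_{sj}$. Thus

$$\sum_{i,j}f_{ij}P^*_{ij}=\sum_{i,j}f_{ij}\varphi_{ij}\mathcal A_{ij}. \tag{3}$$

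Let $\varphi_b$ be the virtual valuation of bidder $b$. By Theorem 1, (3) and independence, every mechanism that satisfies (IC) has expected revenue at most $E\sum_b\varphi_bq_b$. Equality holds for the greedy auction, since (1) is linear and so its expected payments are $P^*$.

It remains to check that at each profile the greedy quantities $q^*$ maximize $\sum_b\varphi_bq_b$. Let $\tau$ be the largest positive virtual valuation of a bidder who is not filled to capacity, or $0$ if there is none. Bidders with $\varphi_b>\tau$ are filled, and bidders with $\varphi_b<\tau$ get nothing. If $\tau>0$, all $Q$ units are sold. So for every feasible $q$,

$$\sum_b\varphi_b(q_b^*-q_b)\ \ge\ \tau\sum_b(q_b^*-q_b)\ \ge\ 0.\qquad■$$

MV's program [OPT3] ranges over anonymous monotone rules. Drawing the tie-breaking order uniformly at random makes the greedy auction such a rule. The upper bound used only adjacent downward constraints, so this rule also solves [OPT3].

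### 3.3 Comparison with Earlier Proofs

Three ingredients above are standard: adding the downward constraints, Myerson's identity (3), and the greedy solution of the continuous knapsack problem (Dantzig (1957)). The saving lies in what (2) replaces.

MV reduce the constraints to adjacent ones (their Theorems 2 and 7) and remove the diagonal ones (their Sections 4.2 and 5.1). They then find the shortest paths by induction (Theorem 9) and recover the upward constraints (Theorem 8). Inequality (2) does the work of all four steps.

Bhat et al. first derive monotonicity in the cost, an envelope identity, and monotonicity of rent in capacity as necessary conditions. To prove sufficiency they split cost misreports into upward and downward cases, and correct the capacity report in a further step. Dominant strategies get a separate sketch. The present proof needs no characterization and no cases, and it obtains dominant strategies from the same line.

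The gain over the envelope argument is smaller than the gain over MV, and the envelope argument also gives a characterization that is not sought here. My knowledge of Iyengar and Kumar (2008) and Malakhov and Vohra (2009) rests on the accounts in Bhat et al. and Devanur et al. I have not compared their texts line by line.

## 4 Ironing

Now let the types $t_1,\dots,t_n$ be independent draws from $\{1,\dots,m\}$ with probabilities $f_i>0$. The virtual valuations $\varphi_i=i-\sum_{s>i}f_s/f_i$ need not be monotone. For multipliers $\lambda_0,\dots,\lambda_{m-1}\ge0$ and $\lambda_m=0$, put

$$h_i=\varphi_i+\frac{\lambda_{i-1}-\lambda_i}{f_i}.$$

MV define ironed virtual valuations as the $h_i$ at a solution of

$$\min_\lambda\ E\max\{0,h_{t_1},\dots,h_{t_n}\}. \tag{IP}$$

Their Theorem 5 says that these can be taken to be monotone. Later treatments construct the multipliers from Myerson's convex hull and certify them by complementary slackness (Giannakopoulos and Hahn (2024, Section 3.4), Yoon (2026, Appendix C)).

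The next proof needs neither a convex hull nor an allocation rule. It borrows the pooling step of isotonic regression (Barlow, Bartholomew, Bremner and Brunk (1972)). The view of ironing as a mean preserving contraction is also known; see Kleiner, Moldovanu and Strack (2021).

**Theorem 3** *Some optimal solution of (IP) has $h_1\le\dots\le h_m$.*

**Proof.** With one extra variable per profile to represent the maximum, (IP) is a feasible linear program that is bounded below. Its optimal vectors $h$ therefore form a non-empty closed polyhedron. Choose the one that minimizes $\sum_if_ih_i^2$.

Suppose that $h_i>h_{i+1}$. Raise $\lambda_i$ until the two are equal. This replaces both by their $f$-weighted mean and changes no other entry, so $\sum_if_ih_i^2$ strictly falls. By independence, the new vector $(h_{t_1},\dots,h_{t_n})$ is the conditional expectation of the old one, given the profile with types $i$ and $i+1$ merged. By Jensen's inequality the objective of (IP) does not rise. This contradicts the choice of $h$. ■

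## 5 Wilson's Case

MV discretize an example of Wilson (1993) on a polar grid. Let $\Omega$ be a finite set of unit vectors in $\mathbb R^2_+$. A single buyer has type $t=(i/N)e$ with probability $f_i/|\Omega|>0$, for $1\le i\le N$ and $e\in\Omega$. A bundle $q\in\mathbb R_+^2$ is worth $q\cdot t$ to her and costs the seller $\|q\|^2/2$. The seller chooses bundles $q(i,e)$ and payments $P(i,e)$ to maximize expected profit, subject to incentive compatibility and individual rationality.

Define $\varphi_i$ as in Section 4, and put $R_i=\varphi_i^+/N$ and $R_0=0$. The argument below is a discrete form of integration along rays (Armstrong (1996)).

**Theorem 4** *If $R_1\le\dots\le R_N$, the unique optimal mechanism is*

$$q(i,e)=R_i\,e,\qquad P(i,e)=\sum_{s=1}^i\frac sN(R_s-R_{s-1}).$$

**Proof.** Take any feasible mechanism and fix $e$. Write $q_i=q(i,e)$ and $\mathcal A_i=q_i\cdot e/N\ge0$. The constraints within this ray are (IC) with $k=1$. By Theorem 1 and (3),

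$$\sum_if_i\Big(P(i,e)-\tfrac12\|q_i\|^2\Big)\le\sum_if_i\Big(R_i\,q_i\cdot e-\tfrac12\|q_i\|^2\Big)=\tfrac12\sum_if_i\Big(R_i^2-\|q_i-R_ie\|^2\Big).$$

So the profit on each ray is at most $\frac12\sum_if_iR_i^2$. Since $\varphi_iR_i/N=R_i^2$, this value is attained exactly when $q_i=R_ie$ and $P(i,e)=P^*_i$ for all $i$, which is the stated mechanism.

That mechanism satisfies the constraints within each ray by Theorem 1. For a buyer on ray $e$, the report $(i',e')$ costs the same as $(i',e)$ and is worth no more, because $e\cdot e'\le1$. Hence all constraints hold. ■

MV's weights are $f_i=2i/(N(N+1))$. They give

$$R_i=\left(\frac{3i+1}{2N}-\frac{N+1}{2i}\right)^+,$$

which is non-decreasing. This proves their Theorem 10 and their formula (42). The equal weights used in their Lemmas 3 and 4 give $R_i=(2i/N-1)^+$, so that case is covered too.

## 6 Conclusion

With independent discrete types, no inflation of capacity and monotone virtual valuations, the optimal auction follows from Myerson's revenue bound and the single inequality (2). The same inequality, with a completed square, solves MV's version of Wilson's example. Their ironing theorem follows from one pooling step.
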